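\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\E{{\mathbb E}\,}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\Z{{\mathbb Z}}
\def\dd{\,{\rm d}}
\def\uw{\underline w}
\def\En{{\mathcal E}}
\def\one{{\mathbf 1}}

\title{Szeg\H{o} limit theorems for the Brascamp--Lieb constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $n$ consecutive terms of a nondegenerate stationary Gaussian sequence and $1<p<\infty$, we study the best constant in $|\E\prod g_i(X_i)|\le K_n(p)\prod\|g_i\|_{L^p(\R)}$, and find its exponential rate. Let $\rho$ be the normalized measure of the set where the spectral density $f$ is positive. When $p\rho>1$, $K_n(p)$ is asymptotic to a geometric sequence if and only if the spectral measure is absolutely continuous and $\log(1+f)\in H^{1/2}$. For $p\rho\le1$ we treat two classes of absolutely continuous spectra. If $p\rho=1$, and $f$ is positive and Lipschitz on $k$ disjoint closed arcs and zero elsewhere, the geometric sequence is multiplied by $\exp\{-(\frac{k}{12\pi^2}+o(1))(\log n)^3\}$. If $p\rho<1$ and $f$ is comparable to the indicator of $[-\pi\rho,\pi\rho]$, then $\log K_n(p)$ is asymptotic to an explicit multiple of $n^2$.
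\end{abstract}

\maketitle

\section{\bf Introduction-Results.}

Consider a stationary Gaussian sequence $X=\{X_j,\,j\in\Z\}$ with mean zero, variance one and covariance $\gamma(k)=\E X_0X_k$. Write its spectral measure as $\mu=f\sigma+\mu_s$, where $\sigma$ is the normalized Lebesgue measure on the circle $\T$ and $\mu_s$ is singular. We assume throughout that $\mu$ has infinite support, so that the matrices $C_n=\{\gamma(i-j)\}_{i,j=1}^n$ are positive definite. We fix $1<p<\infty$ and denote by $p'$ the conjugate exponent.

The decoupling inequality of Klein, Landau and Shucker \cite{KLS} rests on a theorem of Brascamp and Lieb \cite[Th.\,6]{BL}. For a positive definite matrix $B$, this theorem says that the best constant in
\begin{equation}\label{BL}
\int_{\R^n}\prod_{i=1}^n|g_i(x_i)|\,e^{-\langle x,Bx\rangle/2}\dd x\ \le\ E_B\prod_{i=1}^n\|g_i\|_{L^p(\R)}
\end{equation}
can be computed on centered Gaussian functions $g_i$. Weber \cite{W1} bounded $E_B$ by a power of $\det(B)$. He deduced decoupling inequalities involving $\det(C_n)$, which he estimated by the strong Szeg\H{o} theorem. See \cite{W2,W3} for the continuation of that work.

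Those decoupling inequalities are stated with the norms $(\E|g_i(X_i)|^p)^{1/p}$, for which the best constant is known. It is $1$ if $C_n\le pI$, by Chen, Dafnis and Paouris \cite{CDP}, and exponential functions show that it is infinite otherwise. With Lebesgue norms the situation is different. The least constant $K_n(p)$ such that
\begin{equation}\label{K}
\Big|\E\prod_{i=1}^n g_i(X_i)\Big|\ \le\ K_n(p)\prod_{i=1}^n\|g_i\|_{L^p(\R)}
\end{equation}
is always finite, and it is the value of an optimization problem in $n$ variables.

The question of this paper is the following. \emph{Does the Brascamp--Lieb constant itself, before it is replaced by a determinant, obey Szeg\H{o}'s limit theorems?} We have not found it in the literature. It is conveniently expressed through one quantity.

\begin{definition}
Let $I(\uw)$ be the diagonal matrix with entries $w_1,\dots,w_n$. For a positive definite $n\times n$ matrix $C$, put
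$$\Delta_p(C)=\inf_{\uw\in(0,\infty)^n}\frac{\det(I+I(\uw)C)}{(w_1\cdots w_n)^{1/p}}.$$
We write $\Delta_n=\Delta_p(C_n)$ and $\Delta_0=1$.
\end{definition}

For $p=1$ the same formula gives $\det(C)$. Evaluating \eqref{BL} and \eqref{K} on Gaussian functions, one gets
\begin{equation}\label{KD}
K_n(p)=\Big(\frac p{2\pi}\Big)^{\frac n{2p}}\Delta_n^{-1/2},\qquad\quad
E_B=(2\pi)^{\frac n{2p'}}\,p^{\frac n{2p}}\,\Delta_{p'}(B)^{-1/2}.
\end{equation}
The results below therefore describe both $K_n(p)$ and the constant $E_B$ of a Toeplitz matrix $B$.

For $a\ge0$ with $\log a=\sum c_ke^{ikt}$ integrable, let $G(a)=e^{c_0}$ and $b(a)=\exp\sum_{k\ge1}k|c_k|^2$. Thus $b(a)<\infty$ means that $\log a\in H^{1/2}$. Put
$$G_p(f)=\inf_{w>0}\ w^{-1/p}\,G(1+wf),\qquad\quad \rho=\sigma\{f>0\}.$$
If $p\rho>1$, the infimum is attained at the unique $w_*$ for which
$$\int\frac{w_*f}{1+w_*f}\dd\sigma=\frac1p .$$
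If $p\rho=1$, then $G_p(f)=\exp\int_{\{f>0\}}\log f\dd\sigma$. If $p\rho<1$, then $G_p(f)=0$. Finally, for $w>0$ let
$$d_n(w)=\frac{\det(I+wC_n)}{G(1+wf)^n}.$$

Our first result contains the analogues of both theorems of Szeg\H{o}.

\begin{theorem}\label{t1}
{\rm (i)} The ratio $\Delta_{n+1}/\Delta_n$ is nonincreasing and tends to $G_p(f)$.

{\rm (ii)} Assume that $p\rho>1$. Then for every $n$,
\begin{equation}\label{sand}
d_n\Big(\frac1{p-1}\Big)\ \le\ \frac{\Delta_n}{G_p(f)^n}\ \le\ d_n(w_*).
\end{equation}
The nondecreasing sequence $\Delta_n/G_p(f)^n$ has a finite limit $b_p(f)$ if and only if $\mu_s=0$ and $b(1+f)<\infty$. In that case $b(1+\frac f{p-1})\le b_p(f)\le b(1+w_*f)$.
\end{theorem}

In view of \eqref{KD}, this gives a decoupling inequality with the best constant.

\begin{corollary}
Assume that $p\rho>1$, $\mu_s=0$ and $b(1+f)<\infty$. There are numbers $\varepsilon_n\downarrow0$ such that for all $g_1,\dots,g_n\in L^p(\R)$,
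$$\Big|\E\prod_{i=1}^n g_i(X_i)\Big|\ \le\ \frac{(1+\varepsilon_n)\,(p/2\pi)^{\frac n{2p}}}{b_p(f)^{1/2}\,G_p(f)^{n/2}}\ \prod_{i=1}^n\|g_i\|_{L^p(\R)},$$
and for each $n$ the constant cannot be lowered.
\end{corollary}

The argument of \cite[Lemma 2.4]{W1} gives $\Delta_n\ge p^{n/p}(p')^{n/p'}\det(C_n)^{1/p}$. Now $1+x\ge p^{1/p}(p')^{1/p'}x^{1/p}$, with equality at a single point. So when $\log f$ is integrable, the determinant bound loses an exponential factor unless $f$ is constant. Note also that the criterion concerns $\log(1+f)$ rather than $\log f$. It allows $f$ to vanish on whole arcs.

The upper bound in \eqref{sand} comes from taking all the $g_i$ equal to $e^{-w_*x^2/2}$. This choice remains optimal up to a constant factor well beyond the class $H^{1/2}$. For bounded densities we determine exactly when.

\begin{theorem}\label{t2}
Assume that $\mu_s=0$, $f$ is bounded and $p\rho>1$. Then
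$$\lim_{n\to\infty}\ \frac{w_*^{n/p}\,\Delta_n}{\det(I+w_*C_n)}$$
exists. It is positive if and only if
\begin{equation}\label{bes}
\sum_{j\ge1}\Big(\sum_{k\ge j}\gamma(k)^2\Big)^2<\infty .
\end{equation}
\end{theorem}

At the critical exponent $p=1/\rho$ there is no $w_*$, and a correction of a different order appears.

\begin{theorem}\label{t3}
Let $E\ne\T$ be a union of $k$ disjoint closed arcs of positive length. Assume that $\mu_s=0$, that $f$ is positive and Lipschitz on $E$, and that $f=0$ outside $E$. If $p\rho=1$, then
$$\log\Delta_n=n\int_E\log f\dd\sigma+\frac{k}{6\pi^2}(\log n)^3+\mathcal O\big((\log n)^2\log\log n\big).$$
\end{theorem}

The second term depends only on the number of arcs. Below the critical exponent, $K_n(p)$ grows faster than any exponential, by Theorem \ref{t1}(i). For one arc we obtain the exact rate.

\begin{theorem}\label{t4}
Let $0<p\rho<1$. Assume that $\mu_s=0$, and that $f$ lies between two positive constants on $[-\pi\rho,\pi\rho]$ and vanishes elsewhere. Then
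$$\log\Delta_n=\frac{n^2}{p^2}\,\log\sin\frac{\pi p\rho}2+\mathcal O(n^{3/2}\log n).$$
\end{theorem}

The leading term at $p=1$ is that of Widom's formula \cite{Wi} for Toeplitz determinants on an arc, which we use in the proof. It will be seen there that $\Delta_n$ is governed by the minors of $C_n$ on index sets of density $1/p$. The transition thus takes place at Landau's critical density for sampling and interpolation \cite{La}. We have no closed formula for $b_p(f)$. For $p\rho\le1$, we go beyond Theorem \ref{t1}(i) only for the spectra just described.

Several tools are borrowed. The quantity $\Delta_p(C)$ is the capacity of a polynomial in the sense of Gurvits \cite{Gu}. The expansion in minors and the resulting convexity are used for Brascamp--Lieb constants by Barthe \cite{Ba}, and the link between capacity and entropy can be found in \cite{SV}. The lattice argument of Lemma \ref{l1} is that of Topkis \cite{To}. Theorem \ref{t3} relies on the Borodin--Okounkov identity \cite{BO}, in the continuous form due to Basor and Chen \cite{BC}.

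\section{\bf Proof of Theorem \ref{t1}.}

Let first $C$ be any positive definite matrix indexed by a finite set $V$, and let $C_S$, $S\subset V$, be its principal submatrices. For $\uw\in[0,\infty)^V$ put
\begin{equation}\label{L}
L(\uw)=\log\det(I+I(\uw)C)=\log\sum_{S\subset V}\det(C_S)\prod_{i\in S}w_i .
\end{equation}
Let $A=I(\uw)^{1/2}CI(\uw)^{1/2}$ and $R=I-(I+A)^{-1}$. In the variables $u_i=\log w_i$, differentiation gives
\begin{equation}\label{der}
\frac{\partial L}{\partial u_i}=R_{ii},\qquad\quad
\frac{\partial^2L}{\partial u_i\partial u_j}=\one_{\{i=j\}}R_{ii}-R_{ij}^2 .
\end{equation}
The Hessian $H$ therefore satisfies $H\le I$, by Schur's product theorem. It can be written as
\begin{equation}\label{H}
H(v,v')=\sum_i(R-R^2)_{ii}\,v_iv_i'+\frac12\sum_{i,j}R_{ij}^2\,(v_i-v_j)(v_i'-v_j').
\end{equation}
Hence $F(u)=L-\frac1p\sum u_i$ is strictly convex. By \eqref{L} it is at least $\sum(u_i^+-u_i/p)$ minus a constant, so it has a unique minimizer. At this point $R_{ii}=1/p$ for all $i$.

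For $U\subset V$, let $\uw^U$ be the vector at which $\Delta_p(C_U)$ is attained, extended by zero outside $U$.

\begin{lemma}\label{l1}
Let $U,U'\subset V$.

{\rm (a)} $\Delta_p(C_{U\cup U'})\,\Delta_p(C_{U\cap U'})\le\Delta_p(C_U)\,\Delta_p(C_{U'})$.

{\rm (b)} If $U\subset U'$, then $\uw^U\le\uw^{U'}$.

{\rm (c)} If $U\cap U'=\emptyset$, $0\le\uw\le\uw^U$ and $0\le\uw'\le\uw^{U'}$, then
$$\log\frac{\Delta_p(C_U)\,\Delta_p(C_{U'})}{\Delta_p(C_{U\cup U'})}\ \ge\ L(\uw)+L(\uw')-L(\uw+\uw').$$
\end{lemma}

\begin{proof}
By \eqref{der}, the mixed derivatives of $L$ are nonpositive. It follows that
$$L(\uw^U\vee\uw^{U'})+L(\uw^U\wedge\uw^{U'})\le L(\uw^U)+L(\uw^{U'}).$$
The two vectors on the left have supports $U\cup U'$ and $U\cap U'$. The product of all their nonzero coordinates is the same as for the two vectors on the right. This gives (a).

If $U\subset U'$, then (a) is an equality, so $\uw^U\wedge\uw^{U'}$ is a minimizer for $U$. Uniqueness gives (b).

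For $\uw=\uw^U$ and $\uw'=\uw^{U'}$, (c) follows by testing $\Delta_p(C_{U\cup U'})$ on $\uw+\uw'$. The right side of (c) is nondecreasing in each coordinate, again because the mixed derivatives are nonpositive.
\end{proof}

We return to $C=C_n$. Let $\uw^{(n)}$ be the minimizer, and put
$$\tau(x)=\big(\min(x,\,n+1-x)\big)^+,\qquad x\in\R.$$

\begin{lemma}\label{l2}
{\rm (a)} $L(\uw)\ge\sum_{j=1}^n\log G(1+w_jf)$ for all $\uw$.

{\rm (b)} If $1\le m\le\tau(j)$, then $w_j^{(n)}\ge\max_iw_i^{(m)}$. In particular $w_j^{(n)}\ge1/(p-1)$.

{\rm (c)} If $p\rho>1$, then $w^{(n)}_j\le w_*$ for all $j$.
\end{lemma}

\begin{proof}
Let $w>0$, $a=1+wf$ and $M=I+wC_n$. From $(M^{-1})_{jj}=\max_z(2z_j-\langle z,Mz\rangle)$ we obtain
\begin{equation}\label{appr}
\int\frac{\dd\sigma}a-(M^{-1})_{jj}\ \ge\ \min_\varphi\int\Big|\frac1a-\varphi\Big|^2a\dd\sigma ,
\end{equation}
with equality when $\mu_s=0$. Here $\varphi$ runs over the trigonometric polynomials with frequencies in $[1-j,n-j]$.

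Now let $w_j$ be a largest coordinate of a vector $\uw$. Raising the other coordinates to $w_j$ can only lower $R_{jj}$, by \eqref{der}. So \eqref{appr} yields
\begin{equation}\label{max}
R_{jj}\ \ge\ \int\frac{w_jf}{1+w_jf}\dd\sigma .
\end{equation}
At the minimizer $R_{jj}=1/p$, and (c) follows. Applying \eqref{max} to the truncated vector $\uw\wedge t$, we get for almost every $t>0$
$$\frac{\rm d}{{\rm d}t}L(\uw\wedge t)\ \ge\sum_{j:\,w_j>t}\int\frac f{1+tf}\dd\sigma .$$
Integration in $t$ gives (a).

If $m\le\tau(j)$, every interval of $m$ integers containing $j$ lies in $[1,n]$. So (b) follows from Lemma \ref{l1}(b), stationarity, and the value $w_1^{(1)}=1/(p-1)$.
\end{proof}

We recall the classical theorems, for the measure $\sigma+w\mu$; see \cite[Chapters 2 and 6]{Si}. Szeg\H{o}'s first theorem states that $\log d_n(w)=o(n)$. The sharp form of the strong theorem, due to Ibragimov and to Golinskii and Ibragimov, states that $d_n(w)$ increases to $b(1+wf)\le\infty$ if $\mu_s=0$, and to $\infty$ otherwise.

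\begin{proof}[Proof of Theorem \ref{t1}]
Lemma \ref{l1}(a), for the intervals $[1,n]$ and $[2,n+1]$, gives $\Delta_{n+1}\Delta_{n-1}\le\Delta_n^2$. So $\Delta_{n+1}/\Delta_n$ decreases to $\lim\Delta_n^{1/n}$. This limit is at least $G_p(f)$ by Lemma \ref{l2}(a). It is at most $G_p(f)$ by Szeg\H{o}'s first theorem, applied to constant vectors $\uw$. This proves (i).

Whenever $G_p(f)>0$, it follows that
$$r_n=\log\big(\Delta_n/G_p(f)^n\big)$$
is nonnegative, nondecreasing and $o(n)$.

Let $p\rho>1$. The constant vector $w_*$ gives the upper bound in \eqref{sand}. Put $r_n'=\log d_n(\frac1{p-1})$. By Lemma \ref{l2}(b), we may apply Lemma \ref{l1}(c) to two adjacent intervals of length $n$, with all coordinates equal to $1/(p-1)$. This gives
$$2r_n-r_{2n}\ \ge\ 2r_n'-r_{2n}'.$$
By iteration, $r_n-r_n'\ge2^{-l}(r_{2^ln}-r'_{2^ln})$ for every $l$. The right side tends to $0$ as $l\to\infty$, which proves the lower bound.

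Finally, a function $g\in L^2(\T)$ belongs to $H^{1/2}$ if and only if $\int_0^1\|g(\cdot+x)-g\|_2^2\,x^{-2}\dd x<\infty$. Each of $\log(1+wf)$ and $\log(1+f)$ is a Lipschitz function of the other. So the finiteness of $b(1+wf)$ does not depend on $w$, and the remaining assertions follow from \eqref{sand}.
\end{proof}

\section{\bf Proof of Theorem \ref{t2}.}

Put $a=1+w_*f$, and let $u_*$ be the vector with all coordinates equal to $\log w_*$. The ratio in the theorem is $e^{-J_n}$, where
$$J_n=\max_v\big(F(u_*)-F(u_*-v)\big)=\max_v\big(\langle\delta,v\rangle-\Psi(v)\big).$$
Here $\delta=\nabla F(u_*)$, and $\Psi$ is convex with Hessian $H$, $\Psi(0)=0$ and $\nabla\Psi(0)=0$. By Lemma \ref{l2}, the maximizer lies in the cube $Q=[0,\log((p-1)w_*)]^n$.

On $Q$ we have $R-R^2=A(I+A)^{-2}\ge\|a\|_\infty^{-2}A$ and $A_{ii}\ge1/(p-1)$. By \eqref{H}, $H\ge cI$ on $Q$, with $c>0$ independent of $n$. Since $H\le I$ everywhere,
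\begin{equation}\label{J}
\frac{|\delta|^2}2\ \le\ J_n\ \le\ \frac{|\delta|^2}{2c},
\end{equation}
and the maximizer satisfies $|v|\le2|\delta|/c$.

Let $\eta_j$ be the sum of the squares of the Fourier coefficients of $1/a$ with index at least $j$. By the choice of $w_*$, $\delta_j$ is the left side of \eqref{appr}. Therefore
\begin{equation}\label{eta}
\eta_{\tau(j)}\ \le\ \delta_j\ \le\ 2\|a\|_\infty\,\eta_{\tau(j)} .
\end{equation}
By the Jackson--Bernstein description of Besov spaces \cite[Ch.\,7]{DL}, $\sum\eta_j^2$ is finite if and only if the $L^2$ modulus of continuity $\omega$ of $1/a$ satisfies $\int_0^1\omega(x)^4x^{-2}\dd x<\infty$. Condition \eqref{bes} is the same property for $f$. As $f$ is bounded, the moduli of continuity of $f$ and $1/a$ are comparable. So \eqref{bes} is equivalent to $\sum\eta_j^2<\infty$. If it fails, then $J_n\to\infty$ by \eqref{J} and \eqref{eta}.

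Assume now that \eqref{bes} holds. Then $J_n$ is bounded, and $|v|\le M$ for the maximizer, with $M$ independent of $n$. It remains to show that $J_n$ converges.

Fix $m$. In dimension $m$, some coordinate of the maximizer is at most $M/\sqrt m$. By Lemma \ref{l2}(b), the maximizer in dimension $n$ satisfies $v_j\le M/\sqrt m$ outside the set $T=\{j:\tau(j)<m\}$. Write
$$v''=v\wedge\frac M{\sqrt m},\qquad\quad v'=v-v''.$$
Then $v'$ is supported on $T$. Both vectors are nonnegative nondecreasing functions of $v$, so $H(v',v'')\ge0$ at every point, by \eqref{H}. Integrating along the segment $[0,v']$ gives $\langle\nabla\Psi(v'),v''\rangle\ge0$. By convexity, $\Psi(v)\ge\Psi(v')$.

Let $J_{n,m}$ be the maximum that defines $J_n$, restricted to the vectors of $Q$ supported on $T$. Since $\delta_j\le1$, we have for every $l$
$$0\ \le\ J_n-J_{n,m}\ \le\ \langle\delta,v''\rangle\ \le\ \frac{2lM}{\sqrt m}+2\|a\|_\infty M\Big(2\sum_{j>l}\eta_j^2\Big)^{1/2}.$$
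Thus $J_{n,m}\to J_n$ as $m\to\infty$, uniformly in $n$.

For $v$ supported on $T$, and with $R=I-(I+w_*C_n)^{-1}$,
$$F(u_*)-F(u_*-v)=-\log\det\big(I-I(1-e^{-v})R_T\big)-\frac1p\sum_{j\in T}v_j .$$
So for $n\ge2m$, $J_{n,m}$ is a fixed continuous function of the matrix $R_T$, where $0\le R_T\le I$. The Toeplitz operator with symbol $a$ is bounded and at least $I$, so the inverses of its finite sections converge strongly to its inverse. Together with the symmetry $j\mapsto n+1-j$, this shows that the two diagonal blocks of $R_T$ converge and that its off-diagonal blocks tend to $0$. Hence $J_{n,m}$ converges for each $m$, and so does $J_n$. \qed

\section{\bf Proof of Theorem \ref{t3}.}

In this section $n$ is large and $\lambda=\log n$. For a real function $s$ on $\R$, put $\widehat s(\xi)=\frac1{2\pi}\int s(x)e^{-ix\xi}\dd x$ and
$$\En(s)=\int_0^\infty\xi\,|\widehat s(\xi)|^2\dd\xi=\frac1{8\pi^2}\iint\frac{(s(x)-s(y))^2}{(x-y)^2}\dd x\dd y .$$
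Suppose that $s$ is supported in an interval of length $\mathcal O(n)$, that $\|s'\|_2=\mathcal O(1)$, and that its total variation is at most $\nu$, where $\nu\ge1$. Then $\|s(\cdot+x)-s\|_2^2=\mathcal O(\min(x^2,\nu^2|x|,\nu^2n))$, whence
\begin{equation}\label{crude}
\En(s)=\mathcal O(\nu^2\lambda).
\end{equation}

We use the Borodin--Okounkov identity in the following form.

\begin{proposition}[\cite{BC}]\label{pBO}
Let $s$ be a real Schwartz function, $W=e^s-1$ and $a>0$. Let $\mathcal W$ be the operator on $L^2(0,a)$ with kernel $\widehat W(t-t')$. Then
$$\det(I+\mathcal W)=\exp\big\{a\,\widehat s(0)+\En(s)\big\}\,\det(I-\mathcal H\mathcal H^*).$$
Here $\mathcal H$ acts on $L^2(0,\infty)$ with kernel $\widehat q(a+t+t')$, where $q=e^{s_--s_+}-1$ and $s_\pm(x)=\int_{\pm\xi>0}\widehat s(\xi)e^{ix\xi}\dd\xi$.
\end{proposition}

Since $s_--s_+$ is purely imaginary, $\|q'\|_2=\|s'\|_2$. Consequently
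\begin{equation}\label{HS}
\|\mathcal H\|_{HS}^2=\int_a^\infty(\xi-a)\,|\widehat q(\xi)|^2\dd\xi\ \le\ \frac{\|s'\|_2^2}{8\pi a}.
\end{equation}
This bound does not involve the size of $s$, which will be of order $\lambda$.

Let $W\ge0$ be summable on $\Z$, and let $h\ge0$ be bounded on $\T$. Put $v_t=(\sqrt{W(j)}\,e^{ijt})_{j\in\Z}$ and $A=\int h(t)\,v_tv_t^*\dd\sigma(t)$, and define
$$\Phi(W,h)=\log\det(I+A)-\sum_j\int\log\big(1+W(j)h\big)\dd\sigma .$$
For $h=f$ and finitely supported $W$, the first term is $L(W)$, and $\Phi(W,f)\ge0$ by Lemma \ref{l2}(a). A function on $\R$ is inserted in $\Phi$ through its restriction to $\Z$.

\begin{lemma}\label{l3}
Let $W:\R\to[0,\infty)$ be continuous and piecewise linear, with at most six corners. Assume that $W$ vanishes outside $[-n,n+1]$ and that $\|W'\|_\infty=\mathcal O(1/\lambda)$. Then
$$\Phi(W,f)=k\,\En\big(\log(1+W)\big)+\mathcal O(\lambda^2).$$
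\end{lemma}

\begin{proof}
Let $s=\log(1+W)$. Its total variation is $\mathcal O(\lambda)$, and each linear piece of $W$ contributes at most $\|W'\|_\infty$ to $\|s'\|_2^2$. So $\|s'\|_2^2=\mathcal O(1/\lambda)$, and $\En(s)=\mathcal O(\lambda^3)$ by \eqref{crude}.

\smallskip
We first prove the lemma with $\one_E$ in place of $f$. Let $\eta$ be the length of the shortest component of $\T\setminus E$. Fix an even Schwartz function $\phi\ge0$ of integral $1$, with $\widehat\phi$ supported in $(-\eta,\eta)$. Put $W_0=W*\phi$ and $s_0=\log(1+W_0)$.

The function $W$ is a combination of at most six translates of $|x|$, with coefficients $\mathcal O(1/\lambda)$. Moreover $|\cdot|*\phi-|\cdot|$ and its derivative are bounded and decrease rapidly. Therefore
\begin{equation}\label{sm}
\sum_j|W_0(j)-W(j)|+\|s_0-s\|_1+\|s_0-s\|_2+\|s_0'-s'\|_2=\mathcal O(1/\lambda).
\end{equation}
The derivative of $\log\det(I+A)$ with respect to $W(j)$ lies in $[0,1]$. So replacing $W$ by $W_0$ changes this term by $\mathcal O(1)$.

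Write $A=PP^*$, where $P\varphi=\int_E\varphi(t)v_t\dd\sigma(t)$. Then $\det(I+A)=\det(I+P^*P)$. For the weight $W_0$, the kernel of $P^*P$ on $L^2(E,{\rm d}t)$ is, by Poisson summation,
$$\frac1{2\pi}\sum_jW_0(j)e^{-ij(t-t')}=\sum_{l\in\Z}\widehat{W_0}(t-t'+2\pi l).$$
It vanishes when $t$ and $t'$ lie in different arcs. On one arc, seen as a real interval, only the term $l=0$ remains. So the determinant is a product of $k$ determinants of the type in Proposition \ref{pBO}, with lengths adding up to $2\pi\rho$. By \eqref{HS} and \eqref{sm}, its logarithm is
$$\rho\int s_0\dd x+k\,\En(s_0)+\mathcal O(1).$$
By \eqref{sm} again, $\int s_0\dd x=\sum_js(j)+\mathcal O(\lambda)$ and $\En(s_0)^{1/2}=\En(s)^{1/2}+\mathcal O(1)$. Thus
$$\Phi(W,\one_E)=k\,\En(s)+\mathcal O(\lambda^{3/2}).$$

For a constant $c>0$, the total variation of $\log(1+cW)-s$ is $\mathcal O(1)$, so the value of $\En$ on this function is $\mathcal O(\lambda)$ by \eqref{crude}. As $\En^{1/2}$ is a seminorm, it follows that
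\begin{equation}\label{flat}
\Phi(W,c\one_E)=\Phi(cW,\one_E)=k\,\En(s)+\mathcal O(\lambda^2).
\end{equation}

\smallskip
To pass to $f$, we show that $\Phi$ is almost monotone in $h$. Let $h_0\le h_1$ be fixed functions, positive and Lipschitz on $E$ and zero elsewhere. At a point $h$ of the segment $[h_0,h_1]$, the derivative of $\Phi(W,\cdot)$ along the segment is $\int_E(h_1-h_0)\,\kappa\dd\sigma$, where
$$\kappa(t)=\langle(I+A)^{-1}v_t,v_t\rangle-\sum_j\psi_j,\qquad\quad\psi_j=\frac{W(j)}{1+W(j)h(t)} .$$
We use the inequality $\langle(I+A)^{-1}v_t,v_t\rangle\ge2\,{\rm Re}\langle v_t,z\rangle-\langle(I+A)z,z\rangle$ with $z_j=v_t(j)/(1+W(j)h(t))$. Since $|z|^2+h(t)\sum\psi_j^2=\sum\psi_j$, Parseval's formula gives
$$\kappa(t)\ \ge\ -\int\big(h(t')-h(t)\big)\Big|\sum_j\psi_je^{ij(t-t')}\Big|^2\dd\sigma(t').$$
For $t\in E$ the sequence $(\psi_j)$ has total variation $\mathcal O(1)$. So the inner sum is $\mathcal O(\min(n,|t-t'|^{-1}))$, distances being taken on $\T$. Also $h(t')-h(t)$ is at most a constant times $|t-t'|$. Hence $\kappa\ge-\mathcal O(\lambda)$ on $E$, and
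$$\Phi(W,h_0)\le\Phi(W,h_1)+\mathcal O(\lambda).$$
Since $f$ lies between two positive multiples of $\one_E$, the lemma follows from \eqref{flat}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
As $1/p=\rho$ and $\log G_p(f)=\int_E\log f\dd\sigma$, we have
\begin{equation}\label{var}
r_n=\min_{\uw\in(0,\infty)^n}\Big\{\Phi(\uw,f)+\sum_{j=1}^n\int_E\log\Big(1+\frac1{w_jf}\Big)\dd\sigma\Big\}.
\end{equation}

For the upper bound, take $w_j=\tau(j)/\lambda$. The sum in \eqref{var} is then $\mathcal O(\lambda^2)$. Let $s=\log(1+\tau/\lambda)$. The pairs $(x,y)$ with exactly one point in $(0,n+1)$ contribute to $\En(s)$ the amount
$$\frac1{2\pi^2}\int_0^{n+1}\frac{s(x)^2}x\dd x\ \le\ \frac1{2\pi^2}\int_0^{n+1}\frac{\log^2(1+x)}x\dd x=\frac{\lambda^3}{6\pi^2}+\mathcal O(1).$$
Since $|x-y|\ge|\tau(x)-\tau(y)|$, the pairs with both points in $(0,n+1)$ contribute at most a constant times $\iint_{[1,n]^2}\log^2(x/y)\,(x-y)^{-2}\dd x\dd y$, which is $\mathcal O(\lambda)$. By Lemma \ref{l3},
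\begin{equation}\label{up}
r_n\ \le\ \frac k{6\pi^2}\lambda^3+\mathcal O(\lambda^2).
\end{equation}

For the lower bound, we first deduce from \eqref{up} that the minimizer is large away from the ends. In \eqref{var} we have $\Phi\ge0$, and the $j$-th term of the sum is at least $c/(1+w_j)$ for some $c>0$. So for $m\le n$,
$$\frac{c\,m}{1+\max_iw_i^{(m)}}\ \le\ r_m\ \le\ r_n\ \le\ cM,$$
where $M$ is a suitable constant multiple of $\lambda^3$. Lemma \ref{l2}(b), with $m=\tau(j)$, gives
$$w_j^{(n)}\ \ge\ W_1(j),\qquad\quad W_1=(\tau/M-1)^+ .$$

Put $W_2(x)=W_1(x+n)=W_1(1-x)$ and $s_i=\log(1+W_i)$. The supports of $W_1$ and $W_2$ are disjoint. We apply Lemma \ref{l1}(c) to the intervals $[1,n]$ and $[1-n,0]$, and then Lemma \ref{l3}. Since $r_{2n}\ge r_n$,
\begin{align*}
r_n\ \ge\ 2r_n-r_{2n}\ &\ge\ \Phi(W_1,f)+\Phi(W_2,f)-\Phi(W_1+W_2,f)\\
&=\ \frac k{2\pi^2}\iint\frac{s_1(x)\,s_2(y)}{(x-y)^2}\dd x\dd y+\mathcal O(\lambda^2).
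\end{align*}
Now $s_1(x)=\log(x/M)$ on $[M,n/2]$. With $N=n/(2M)$, the last integral is at least
$$\iint_{[1,N]^2}\frac{\log x\,\log y}{(x+y)^2}\dd x\dd y=\iint_{[0,\log N]^2}\frac{\alpha\beta\dd\alpha\dd\beta}{4\cosh^2\frac{\alpha-\beta}2}=\frac{(\log N)^3}3+\mathcal O(\lambda^2).$$
As $\log N=\lambda-\mathcal O(\log\lambda)$, this agrees with \eqref{up} up to $\mathcal O(\lambda^2\log\lambda)$.
\end{proof}

\section{\bf Proof of Theorem \ref{t4}.}

The first lemma holds for any positive definite matrix.

\begin{lemma}\label{l4}
Let $C$ be positive definite of order $n$. There is a random subset $S=\{x_1<\dots<x_m\}$ of $\{1,\dots,n\}$ such that
$$0\ \le\ \log\Delta_p(C)-\E\log\det(C_S)\ \le\ n\log2,$$
$$\Big|\E m^2-\frac{n^2}{p^2}\Big|\le n,\qquad\quad\E\sum_{i=1}^m|x_i-pi|\le p\,n^{3/2}.$$
\end{lemma}

\begin{proof}
At the minimizer $\uw$, give each $S$ the probability $e^{-L(\uw)}\det(C_S)\prod_{i\in S}w_i$. By \eqref{L}, the gradient and the Hessian in \eqref{der} are the mean and the covariance of $\one_S$. So each point belongs to $S$ with probability $1/p$. The entropy of $S$ is therefore $\log\Delta_p(C)-\E\log\det(C_S)$, which gives the first claim.

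The number $N_j$ of points of $S$ in $[1,j]$ has mean $j/p$. Its variance is at most $j$, because $H\le I$. It remains to note that $m=N_n$ and $\sum_i|x_i-pi|=\sum_{j\in S}|j-pN_j|$.
\end{proof}

For real numbers $x_1<\dots<x_m$, put
$$\Gamma(x)=\det\Big\{\frac{\sin\pi\rho(x_i-x_j)}{\pi(x_i-x_j)}\Big\}_{i,j=1}^m .$$
This is a correlation function of the sine process. We compare two of its values by moving the conditioned particles, an idea familiar from the study of Palm measures; see Bufetov \cite{Bu}.

\begin{lemma}\label{l5}
If $x$ and $y$ are increasing sequences of length $m$ with all gaps at least $1$, then for an absolute constant $c$,
\begin{equation}\label{lip}
|\log\Gamma(x)-\log\Gamma(y)|\ \le\ c\,\log(m+1)\sum_{i=1}^m\big(1+|x_i-y_i|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $N$ be large, $T=N/\rho$ and $\ell(t)=\log|\sin(\pi t/T)|$. Consider $N$ points on $\R/T\Z$ with joint density proportional to $\exp\{2\sum_{i<j}\ell(t_i-t_j)\}$. This is the circular unitary ensemble. Its correlation functions are
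$$\Gamma_N(x)=\det\Big\{\frac{\sin\pi\rho(x_i-x_j)}{T\sin(\pi(x_i-x_j)/T)}\Big\},$$
and they tend to $\Gamma(x)$ as $N\to\infty$.

Given that $m$ of the points are at $x$, the other points have intensity $\theta(t)=\Gamma_N(x,t)/\Gamma_N(x)$. Its integral is $N-m$, and $0\le\theta\le\rho$ by Fischer's inequality. Put $\chi_i(t)=\ell(t-y_i)-\ell(t-x_i)$. Jensen's inequality for the conditional law gives
$$\log\frac{\Gamma_N(y)}{\Gamma_N(x)}\ \ge\ 2\sum_{i<j}\big(\ell(y_i-y_j)-\ell(x_i-x_j)\big)+2\sum_i\int\theta\,\chi_i\dd t .$$
Since $\int\chi_i\dd t=0$, we may replace $\theta$ by $\theta-\rho$. This function is bounded by $1$ and has $L^1$ norm $m$.

Suppose that $|x_i-y_i|\le1$. At distance $d\ge2$ from $x_i$ we have $|\chi_i|\le2/d$, and the integral of $|\chi_i|$ over $d\le2$ is bounded. Splitting at $d=m+1$, we get $\int(\rho-\theta)|\chi_i|\dd t=\mathcal O(\log(m+1))$. A general displacement is a sum of at most $1+|x_i-y_i|$ such steps.

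Now let $N\to\infty$. The terms of the first sum tend to $\log\frac{y_i-y_j}{x_i-x_j}$, and
$$\Big|\log\frac{y_i-y_j}{x_i-x_j}\Big|\ \le\ \frac{|x_i-y_i|+|x_j-y_j|}{|i-j|}.$$
This proves one side of \eqref{lip}. The other follows by exchanging $x$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Take $S$ from Lemma \ref{l4}, with $C=C_n$. As $f$ is comparable to the indicator of $[-\pi\rho,\pi\rho]$, we have $\log\det(C_S)=\log\Gamma(x)+\mathcal O(n)$.

Let $y_i=pi$. Then $p^m\Gamma(y)$ is the Toeplitz determinant of order $m$ of the indicator of the proper arc $[-\pi p\rho,\pi p\rho]$. By Widom's theorem \cite{Wi}, it is asymptotic to a positive constant times $m^{-1/4}(\sin\frac{\pi p\rho}2)^{m^2}$. Lemma \ref{l5} now gives
$$\log\det(C_S)=m^2\log\sin\frac{\pi p\rho}2+\mathcal O\Big(\Big(n+\sum_i|x_i-pi|\Big)\log n\Big).$$
We conclude by taking expectations and using Lemma \ref{l4}.
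\end{proof}

\section{\bf Examples.}

\subsection{Band-limited white noise}
Let $\gamma(k)=\sin(\pi\rho k)/(\pi\rho k)$ with $0<\rho<1$, so that $f=\rho^{-1}\one_{[-\pi\rho,\pi\rho]}$. Condition \eqref{bes} holds.

If $p\rho>1$, then $1+w_*f$ takes the two values $1$ and $e^s$, where $s=-\log(1-\frac1{p\rho})$. For this symbol the Fisher--Hartwig formula, proved by Basor \cite{Bas}, states that $d_n(w_*)$ is asymptotic to a positive constant times $n^{s^2/(2\pi^2)}$. Theorems \ref{t2}, \ref{t3} and \ref{t4} thus cover every $p>1$:
$$\log\Delta_n=\begin{cases}
n\log G_p(f)+\dfrac1{2\pi^2}\log^2\Big(1-\dfrac1{p\rho}\Big)\log n+c(p,\rho)+o(1)&\text{if }p\rho>1,\\[8pt]
n\rho\log\dfrac1\rho+\dfrac{1+o(1)}{6\pi^2}\,(\log n)^3&\text{if }p\rho=1,\\[8pt]
(1+o(1))\,\dfrac{n^2}{p^2}\log\sin\dfrac{\pi p\rho}2&\text{if }p\rho<1.
\end{cases}$$

\subsection{The harmonic moving average}
Section 4.1.1 of \cite{W1} considers $\sum_{m\ne0}|m|^{-1}\xi_{j-m}$, with independent standard Gaussian variables $\xi_j$. After normalization, its spectral density is
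$$f(t)=\frac{12}{\pi^2}\log^2|1-e^{it}| .$$
It is unbounded at $0$, so $C_n\le pI$ fails for large $n$. It has double zeros at $\pm\pi/3$, so $b(f)=\infty$ and $\det(C_n)$ is not asymptotic to a geometric sequence.

On the other hand, $\log(1+\frac{12}{\pi^2}\log^2|1-z|)$ has a finite Dirichlet integral over the unit disc, because $\int_0^{1/2}{\rm d}r/(r\log^2r)<\infty$. Hence $b(1+f)<\infty$. By Theorem \ref{t1}, $\Delta_n\sim b_p(f)\,G_p(f)^n$ for every $p>1$.

\subsection{Lacunary covariances}
Let $\alpha>0$. Put $\gamma(\pm2^l)=c\,2^{-\alpha l}$ for $l\ge0$, and $\gamma(k)=0$ for the other $k\ne0$. We take $c>0$ so small that $f\ge1/2$. Then $b(1+f)<\infty$ exactly when $\alpha>1/2$, while \eqref{bes} holds exactly when $\alpha>1/4$. So the thresholds in Theorems \ref{t1} and \ref{t2} are different, and both are crossed among positive H\"older densities.

\subsection{The Hilbert matrix}
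Let $C=\{1/(i+j)\}_{i,j=1}^n$, one of the nonstationary covariances of \cite[Section 4.2]{W1}. By Cauchy's formula,
$$\det(C_S)=\prod_{i<j}(x_j-x_i)^2\Big/\prod_{i,j}(x_i+x_j).$$
For sequences with gaps at least $1$ and $x_i,y_i\ge i$, a comparison factor by factor shows that this expression satisfies \eqref{lip}. At $y_i=pi$ its logarithm is $-m^2\log4+\mathcal O(m)$, by the classical evaluation of the Hilbert determinant. Lemma \ref{l4} therefore gives
$$\log\Delta_p(C)=-\frac{n^2}{p^2}\log4+\mathcal O(n^{3/2}\log n).$$
For this Gaussian vector, the best constant in \eqref{K} is $2^{(1+o(1))n^2/p^2}$.

\begin{thebibliography}{99}

\bibitem{Ba} F. Barthe, (1998) On a reverse form of the Brascamp--Lieb inequality, \emph{Invent. Math.} {\bf 134}, 335--361.

\bibitem{Bas} E. L. Basor, (1978) Asymptotic formulas for Toeplitz determinants, \emph{Trans. Amer. Math. Soc.} {\bf 239}, 33--65.

\bibitem{BC} E. L. Basor and Y. Chen, (2003) A note on Wiener--Hopf determinants and the Borodin--Okounkov identity, \emph{Integral Equations Operator Theory} {\bf 45}, 301--308.

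\bibitem{BO} A. Borodin and A. Okounkov, (2000) A Fredholm determinant formula for Toeplitz determinants, \emph{Integral Equations Operator Theory} {\bf 37}, 386--396.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, (1976) Best constants in Young's inequality, its converse, and its generalization to more than three functions, \emph{Adv. Math.} {\bf 20}, 151--173.

\bibitem{Bu} A. I. Bufetov, (2018) Quasi-symmetries of determinantal point processes, \emph{Ann. Probab.} {\bf 46}, 956--1003.

\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, (2015) Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, \emph{Adv. Math.} {\bf 280}, 643--689.

\bibitem{DL} R. A. DeVore and G. G. Lorentz, (1993) \emph{Constructive Approximation}, Springer, Berlin.

\bibitem{Gu} L. Gurvits, (2008) Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all, \emph{Electron. J. Combin.} {\bf 15}, R66.

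\bibitem{KLS} A. Klein, L. J. Landau and D. S. Shucker, (1982) Decoupling inequalities for stationary Gaussian processes, \emph{Ann. Probab.} {\bf 10}, 702--708.

\bibitem{La} H. J. Landau, (1967) Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} {\bf 117}, 37--52.

\bibitem{Si} B. Simon, (2005) \emph{Orthogonal Polynomials on the Unit Circle, Part 1}, Amer. Math. Soc., Providence.

\bibitem{SV} D. Straszak and N. K. Vishnoi, (2017) Real stable polynomials and matroids: optimization and counting, \emph{Proc. 49th ACM Symposium on Theory of Computing}, 370--383.

\bibitem{To} D. M. Topkis, (1978) Minimizing a submodular function on a lattice, \emph{Oper. Res.} {\bf 26}, 305--321.

\bibitem{W1} M. Weber, (2018) An application of Brascamp-Lieb's inequality, arXiv:1810.04402.

\bibitem{W2} M. Weber, (2024) Decoupling inequalities and decoupling coefficients of Gaussian processes, \emph{Sankhya A} {\bf 86}, 661--698.

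\bibitem{W3} M. Weber, (2025) A general decoupling inequality for finite Gaussian vectors, arXiv:2504.17940.

\bibitem{Wi} H. Widom, (1971) The strong Szeg\H{o} limit theorem for circular arcs, \emph{Indiana Univ. Math. J.} {\bf 21}, 277--283.

\end{thebibliography}
\end{document}
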